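\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\Hor}{\mathsf{H}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\lin}{\mathrm{lin}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\dbl}{d_{\mathrm{BL}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Asymptotic Normality of Generalized Low-Rank Matrix Sensing\\ at the Optimal Sample Size}
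\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove asymptotic normality for the global minimizer of a smooth convex loss $\ell(\ip{X}{M},y)$ over matrices $M$ of rank at most $k$, when the dimension $d$ and the rank $k$ grow with the sample size $n$. The design is subgaussian and need not be isotropic. Suppose the smallest nonzero singular value of the target is $\lambda\gtrsim k^{-1/2}$. If $n\gg dk/\min\{1,\lambda\}$, then every linear functional of the estimated factor is asymptotically normal around a deterministic center, with the inverse Fisher information as covariance. If $n\gg(dk)^2$, then the whole factor is asymptotically normal around the truth. We show that both conditions are sharp over the class of models considered. This extends a theorem of Bastani (2024), in which $d$ and $k$ are fixed. Our result also removes the assumption that the estimator is close to the truth, covers rectangular matrices, requires only eight moments of the noise, and does not depend on the condition number of the target.
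\end{abstract}

\section{Introduction}

Low-rank models are used because they need little data: a $d\times d$ matrix of rank $k$ can be estimated from on the order of $dk$ random measurements \citep{candes2011}. Similar guarantees hold when the measurements pass through a nonlinear link, as they do for binary outcomes \citep{fan2019}. Quantifying the uncertainty of such an estimate requires its distribution. For nonlinear links, the distribution of the maximum likelihood estimator has been understood only at much larger sample sizes.

In this paper, we determine how many samples are needed for this estimator to be asymptotically normal. Given i.i.d.\ observations $(X_j,y_j)$, we study global minimizers of
\begin{align}
\label{eq:intro}
\frac1n\sum_{j=1}^n\ell(\ip{X_j}{\theta\theta^\top},y_j),\qquad\theta\in\R^{d\times k},
\end{align}
and of its rectangular analogue. Since (\ref{eq:intro}) is invariant under rotations of $\theta$, its Hessian is singular at a minimizer. \citet{bastani2024} handles this by restricting to the \emph{horizontal space}, the orthogonal complement of the infinitesimal rotations. Let $\phi^0$, $\phi^*$, and $H^*$ represent the estimator, the truth, and the Fisher information in that space. The main theorem of that paper is that $\sqrt n(\phi^0-\phi^*)\xrightarrow{D}\cN(0,(H^*)^{-1})$, where $d$ and $k$ are fixed and the estimator is assumed to lie in a small neighborhood of the truth. Rectangular matrices and noise that is not subgaussian are left open there.

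The obstacle to letting $d$ and $k$ grow is the Taylor remainder. The usual proof writes the standardized error as a sum of independent vectors plus a remainder, and bounds the norm of the remainder. As we will see, this norm can be of order $dk/\sqrt n$, so no such proof works below $n\asymp(dk)^2$. We show that the remainder is nevertheless almost deterministic. For a signal of constant strength, its standard deviation in \emph{every} direction is $O(\sqrt{dk/n})$ once $d\ge\log^2n$. It moves the center of the distribution and leaves the shape unchanged.

\begin{theorem}[informal]
Let $W=\sqrt n(H^*)^{1/2}(\phi^0-\phi^*)$, and suppose that the smallest nonzero singular value of the true matrix is $\lambda\gtrsim k^{-1/2}$. If $n\gg dk/\min\{1,\lambda\}$, then there is a deterministic vector $b$ such that, for every sequence of unit vectors $u$,
\begin{align*}
\ip{u}{W-b}\xrightarrow{D}\cN(0,1).
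\end{align*}
If $n\gg(dk)^2$, then the entire vector $W$ is asymptotically standard normal. In neither condition can ``$\gg$'' be replaced by ``at least a large constant times.''
\end{theorem}

For $\lambda\gtrsim1$, the first condition asks only that the number of samples per parameter diverge, however slowly. The range $\lambda\gtrsim k^{-1/2}$ includes all well-conditioned matrices whose Frobenius norm is bounded below. The factor $1/\lambda$ reflects an interaction between the nonlinear loss and the factorization. A bias of size $dk/n$ can fall entirely on one singular value, and it changes the variance of the factor once it is comparable to $\lambda$. Thus, at $\lambda\asymp k^{-1/2}$ the threshold is $dk^{3/2}$, which exceeds the number of parameters.

\paragraph{Related work.}
The closest work is \citet{bastani2024}, whose model and coordinates we adopt. \citet{zhong2026} give a deterministic Riemannian Newton expansion for low-rank estimators. Their application to matrix sensing covers rectangular matrices under the squared loss and a restricted isometry property; it bounds the Frobenius norm of the remainder, with dependence on the condition number. Other distributional results for linear measurements include \citet{cai2016,xia2019,agterberg2025} for sensing, and \citet{chen2019,xia2021} for completion. For nonlinear links, \citet{fan2019} and \citet{cui2026} bound estimation and optimization error, and \citet{zhang2019} prove normality of low-rank estimating equations when the rank is fixed and the dimension is $o(n^{1/3})$. \citet{li2026} construct asymptotically normal one-step estimators from pairwise comparisons; both their estimators and their sampling model differ from ours.

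Without a rank constraint, regression in growing dimension goes back to \citet{huber1973}, \citet{portnoy1985}, and \citet{mammen1989}. It is known there that bias can matter when $n$ is below the square of the number of parameters; see \citet{lin2024} for a recent treatment. The leave-one-out Newton step that we use comes from \citet{elkaroui2013}. \citet{lei2018} use leave-one-out arguments to prove normality of coordinates around their means, and \citet{louart2026} uses them for regularized M-estimators. Our contribution is to carry out such an analysis for the global minimizer over a nonconvex set of curvature $1/\lambda$, even when the Frobenius error exceeds $\lambda$, and to identify the resulting thresholds.

\section{Statement of Main Theorem}
\label{sec:statement}

\paragraph{Preliminaries.}
We treat two cases together. In both, the parameter is $\theta\in\R^{d\times k}$ and $M(\theta)=\theta_1\theta_2^\top$. In the \emph{symmetric case}, $\theta_1=\theta_2=\theta$, $d_1=d_2=d$, and $\V$ is the space of symmetric $d\times d$ matrices. In the \emph{rectangular case}, $d=d_1+d_2$, $\theta$ stacks $\theta_1\in\R^{d_1\times k}$ on $\theta_2\in\R^{d_2\times k}$, and $\V=\R^{d_1\times d_2}$. Let $\cM=\{M(\theta):\theta\in\R^{d\times k}\}$. We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_\op$ for the operator norm, and $\|\cdot\|_*$ for the nuclear norm.

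The observations are i.i.d.\ copies of $(X,y)$ with $X\in\V$. This is no restriction in the symmetric case, since the loss only sees the symmetric part of $X$. The estimator $M^0$ minimizes
\begin{align*}
F(M)=\frac1n\sum_{j=1}^n\ell(\ip{X_j}{M},y_j)
\end{align*}
over all of $\cM$. The target $M^*\in\cM$ has rank $k$, and $\lambda=\sigma_k(M^*)$. We fix $\theta^*$ with $M(\theta^*)=M^*$ and $\theta_1^{*\top}\theta_1^*=\theta_2^{*\top}\theta_2^*$, so that $\sigma_k(\theta_1^*)=\sigma_k(\theta_2^*)=\sqrt\lambda$. With primes denoting derivatives in the first argument, let $\epsilon=\ell'(\ip{X}{M^*},y)$ and $h=\ell''(\ip{X}{M^*},y)$.

\paragraph{Assumptions.}
We call a random variable $\xi$ \emph{$K$-subgaussian} if $\E\exp(\xi^2/K^2)\le2$.

\begin{assumption}
\label{as:upper}
For some $K\ge1$:
\begin{enumerate}
\item $\ip{X}{A}$ is $K$-subgaussian whenever $\|A\|=1$.
\item $\ell(\cdot,y)$ is convex, and $\ell'(\cdot,y)$ and $\ell''(\cdot,y)$ are $K$-Lipschitz, for every $y$.
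\item $\E[\epsilon X]=0$ and $\E[\epsilon^8]\le K^8$.
\end{enumerate}
\end{assumption}

The entries of $X$ may be dependent and uncentered, and the noise may depend on $X$.

\begin{assumption}
\label{as:lower}
For some $\mu>0$, we have $\E[h\ip{X}{A}^2]\ge\mu\|A\|^2$ for all $A\in\V$ of rank at most $2k$.
\end{assumption}

This does not require a strongly convex loss. For the logistic loss, it holds if $\|M^*\|=O(1)$ and $\E\ip XA^2\gtrsim\|A\|^2$, as one sees by restricting to the event that $|\ip{X}{M^*}|$ is below a large constant.

\begin{assumption}
\label{as:bartlett}
At $\theta^*$, the covariance of the gradient of $\theta\mapsto\ell(\ip{X}{M(\theta)},y)$ equals the expectation of its Hessian.
\end{assumption}

This is the information identity for a well-specified likelihood, and it serves only to simplify the limiting covariance. For fixed $d$ and a convex loss, the assumptions of \citet{bastani2024} imply ours. Throughout, $c$ and $C$ denote positive constants that depend only on $K$ and $\mu$, and in formal statements and proofs $a\lesssim a'$ means $a\le Ca'$.

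\paragraph{Formalizing the main theorem.}
The horizontal space is
\begin{align*}
\Hor=\{E\in\R^{d\times k}:\theta_1^{*\top}E_1=E_2^\top\theta_2^*\}.
\end{align*}
Its dimension is $m=dk-k(k-1)/2$ in the symmetric case and $m=dk-k^2$ in the rectangular case, so $dk/2\le m\le dk$. We call $\theta$ an \emph{aligned factor} of $M\in\cM$ if $M(\theta)=M$, $\theta-\theta^*\in\Hor$, and $\|\theta-\theta^*\|_\op\le\sqrt\lambda/4$.

\begin{lemma}
\label{lem:aligned}
A matrix has at most one aligned factor. In the symmetric case, the aligned factor is the factor closest to $\theta^*$ in Frobenius norm.
\end{lemma}

The proof is in Section~\ref{sec:chart}. Fix an orthonormal basis of $\Hor$, and identify $\Hor$ with $\R^m$. Let $\theta^0$ be the aligned factor of $M^0$, and let $\phi^0-\phi^*\in\R^m$ represent $\theta^0-\theta^*$. We set $\phi^0=\phi^*$ if there is no unique minimizer or it has no aligned factor. By Lemma~\ref{lem:aligned}, these are the coordinates of \citet{bastani2024} in the symmetric case. Let $g_j\in\R^m$ represent the gradient of the $j$th loss at $\theta^*$, let $H^*\in\R^{m\times m}$ represent its expected Hessian, and let
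\begin{align*}
W=\sqrt n\,(H^*)^{1/2}(\phi^0-\phi^*).
\end{align*}
Our bounds use $\bar d=d+\log^2n$, $p=\bar dk$, $\lambda_0=\min\{1,\lambda\}$, and
\begin{align*}
\eta=\sqrt{\frac pn},\qquad
\omega=\sqrt{\frac{\bar d}n},\qquad
r=\eta^2+\frac{\eta\omega}{\lambda},\qquad
\rho=\eta+\frac{\omega+r}{\lambda}.
\end{align*}
Here $\eta$ and $\omega$ are the sizes of the first-order error in Frobenius and operator norm, and $r$ is the size of the second-order error. Note that
\begin{align}
\label{eq:rho}
\rho\to0\qquad\Longleftrightarrow\qquad n\gg\bar dk+\frac{\bar dk}{\lambda}+\frac{\bar d\sqrt k}{\lambda^2}.
\end{align}
Finally, $\dbl(U,U')$ is the supremum of $|\E f(U)-\E f(U')|$ over $1$-Lipschitz functions with $|f|\le1$.

\begin{theorem}
\label{thm:main}
Suppose Assumptions~\ref{as:upper}--\ref{as:bartlett} hold and $\rho\le c$. With probability at least $1-Cn^{-2}$, $F$ has a unique minimizer on $\cM$, and this minimizer has an aligned factor. Moreover, there is a deterministic $b\in\R^m$ with $\|b\|\le C\sqrt n\,r$ such that the following hold.
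\begin{enumerate}
\item[(i)] For every $\Pi\in\R^{l\times m}$ with orthonormal rows,
\begin{align*}
\dbl\big(\Pi(W-b),\,\cN(0,I_l)\big)\le C\rho\sqrt l.
\end{align*}
\item[(ii)] If $\epsilon$ is $K$-subgaussian, then for every intersection $\mathcal P\subseteq\R^m$ of at most $n$ half-spaces,
\begin{align*}
\big|\P[W-b\in\mathcal P]-\P[\cN(0,I_m)\in\mathcal P]\big|\le C\big(\rho\log^3n+n^{-1/7}\big).
\end{align*}
\item[(iii)] Without recentering,
\begin{align*}
\dbl\big(W,\,\cN(0,I_m)\big)\le C\sqrt n\,r=C\,\frac{\bar dk+\bar d\sqrt k/\lambda}{\sqrt n}.
\end{align*}
\end{enumerate}
\end{theorem}

Since $2m\le n$, part (ii) covers all boxes for $\phi^0-\phi^*$. For $\lambda\gtrsim1$, it therefore approximates the joint law of all $m$ coordinates once $n\gg dk\log^6n$.

\begin{corollary}
\label{cor:main}
Consider a sequence of models satisfying Assumptions~\ref{as:upper}--\ref{as:bartlett} with $K$ and $\mu$ fixed and $\lambda\sqrt k$ bounded away from zero.
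\begin{enumerate}
\item[(i)] If $n\lambda_0/(dk)\to\infty$, then $\sup_{\|u\|=1}\dbl(\ip{u}{W-b},\cN(0,1))\to0$. In addition, most coordinates need no recentering: $m^{-1}\sum_{a=1}^m\dbl(W_a,\cN(0,1))\to0$.
\item[(ii)] If $n/(dk)^2\to\infty$, then $\dbl(W,\cN(0,I_m))\to0$.
\end{enumerate}
\end{corollary}

For a fixed model, part (ii) is the conclusion of \citet{bastani2024}, now for the global minimizer. Our last result shows that the two conditions are sharp.

\begin{theorem}
\label{thm:sharp}
Let $d\to\infty$, $1\le k\le d$, and $\lambda\ge k^{-1/2}$, and let $\alpha>0$ be any sufficiently small constant. In each case below, there are symmetric models satisfying Assumptions~\ref{as:upper}--\ref{as:bartlett} with absolute constants, in which $\ell$ is the negative log-likelihood, and unit vectors $u$, with the stated property.
\begin{enumerate}
\item[(i)] If $n\lambda_0/(dk)\to\infty$ and $n=O((dk)^2)$, then $\ip uW$ does not converge to $\cN(0,1)$. For $k=\lambda=1$, the loss can be taken to be logistic.
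\item[(ii)] If $\lambda\to0$ and $n=\lceil m/(\alpha\lambda)\rceil$, then no deterministic shift of $\ip uW$ converges to $\cN(0,1)$.
\item[(iii)] If $n=\lceil m/\alpha\rceil$ and $\lambda=n$, then no deterministic shift of $\ip uW$ converges to $\cN(0,1)$.
\end{enumerate}
\end{theorem}

We prove Theorem~\ref{thm:main} and Corollary~\ref{cor:main} in Section~\ref{sec:mainproof}, and Theorem~\ref{thm:sharp} in Appendix~\ref{app:sharp}.

\section{Proof of Main Theorem}

\subsection{Overview}

Theorem~\ref{thm:main} follows from a linear expansion whose remainder is controlled one direction at a time. Call $q$ \emph{admissible} if $q=2$, or if $\epsilon$ is $K$-subgaussian and $2\le q\le\log n$. In both cases, $\|\epsilon\|_{L^{4q}}\lesssim\sqrt q$.

\begin{theorem}
\label{thm:expansion}
Suppose Assumptions~\ref{as:upper} and~\ref{as:lower} hold and $\rho\le c$. On an event $\cE$ of probability at least $1-Cn^{-2}$, $F$ has a unique minimizer on $\cM$, this minimizer has an aligned factor, and
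\begin{align*}
W=-\frac1{\sqrt n}\sum_{j=1}^n(H^*)^{-1/2}g_j+b+R.
\end{align*}
Here $b$ is deterministic, $\E R=0$, $\|b\|+\|R\|\lesssim\sqrt n\,r$, and for every admissible $q$,
\begin{align*}
\sup_{\|u\|=1}\|\ip uR\|_{L^q}\lesssim q^{5/2}\rho.
\end{align*}
The matrix $\sqrt n(M^0-M^*)$ has an expansion with the same bounds, whose linear term is the image of $-n^{-1/2}\sum_j(H^*)^{-1}g_j$ under the derivative of $M(\cdot)$ at $\theta^*$.
\end{theorem}

The rest of this section constructs a chart for $\cM$ (Section~\ref{sec:chart}), gives a criterion for global optimality (Section~\ref{sec:global}), outlines the proof of Theorem~\ref{thm:expansion} (Section~\ref{sec:sketch}; the full proof is in Appendix~\ref{app:expansion}), and deduces Theorem~\ref{thm:main} (Section~\ref{sec:mainproof}).

\subsection{The Horizontal Space as a Quadratic Chart}
\label{sec:chart}

In the symmetric case, the chart $E\mapsto M(\theta^*+E)$ on $\Hor$ is the exponential map of the quotient manifold \citep{massart2020}. We only use the fact that it is quadratic, which is also true in the rectangular case.

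For $M=M(\theta)$ of rank $k$, the tangent space is $T_M=\{Z\in\V:P_1^\perp ZP_2^\perp=0\}$, where $P_a^\perp$ projects onto the orthogonal complement of the columns of $\theta_a$. It has dimension $m$, and its elements have rank at most $2k$. Let $T=T_{M^*}$, let $P_T$ be the orthogonal projection onto $T$, and define $\Lambda:\Hor\to T$ by $\Lambda E=E_1\theta_2^{*\top}+\theta_1^*E_2^\top$. For $E\in\Hor$,
\begin{align*}
\|\Lambda E\|^2=\|E_1\theta_2^{*\top}\|^2+\|\theta_1^*E_2^\top\|^2+2\|\theta_1^{*\top}E_1\|^2\ge\lambda\|E\|^2.
\end{align*}
Thus $\Lambda$ is a bijection. We use $Z=\Lambda E$ as the coordinate, which is why the condition number never appears. For $Z=\Lambda E$ and $V=\Lambda E'$, define
\begin{gather*}
Q(Z,V)=\tfrac12(E_1E_2'^\top+E_1'E_2^\top),\qquad\|Z\|_\circ=\sqrt\lambda\,\|E\|_\op\le\|Z\|,\\
\Delta(Z)=Z+Q(Z,Z),\qquad J_ZV=V+2Q(Z,V).
\end{gather*}
Then $M(\theta^*+E)=M^*+\Delta(Z)$, the map $J_Z:T\to\V$ is the derivative of $\Delta$ at $Z$, and
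\begin{align}
\label{eq:midpoint}
\Delta(Z)-\Delta(Z')=J_{(Z+Z')/2}(Z-Z').
\end{align}

\begin{lemma}
\label{lem:chart}
The matrices $Q(Z,V)$, $\Delta(Z)$, and $J_ZV$ have rank at most $2k$, and
\begin{align}
\label{eq:Q}
\|Q(Z,V)\|_*\le\frac{\|Z\|\,\|V\|}{\lambda},\qquad
\|Q(Z,V)\|\le\frac{\|Z\|_\circ\|V\|}{\lambda}.
\end{align}
If $\|Z\|_\circ\le\lambda/4$, then $M=M^*+\Delta(Z)$ has $\sigma_k(M)\ge\lambda/2$, and $J_Z$ is a bijection from $T$ to $T_M$.
\end{lemma}

\begin{proof}
Let $\theta=\theta^*+E$. The rank bounds follow from the definitions and from $J_ZV=E_1'\theta_2^\top+\theta_1E_2'^\top$. The bounds (\ref{eq:Q}) follow from $\|AB^\top\|_*\le\|A\|\|B\|$ and $\|AB^\top\|\le\|A\|_\op\|B\|$. If $\|Z\|_\circ\le\lambda/4$, then $\sigma_k(M)\ge\sigma_k(\theta_1)\sigma_k(\theta_2)\ge9\lambda/16$ and $\|J_ZV-V\|\le\|V\|/2$. Hence $J_Z$ maps $T$ injectively into $T_M$, which has the same dimension.
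\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:aligned}]
Uniqueness follows from (\ref{eq:midpoint}) and the injectivity in Lemma~\ref{lem:chart}. In the symmetric case, let $\theta=\theta^*+E$ be aligned. For $t\in[0,1]$, the matrix $\theta^{*\top}(\theta^*+tE)=\theta^{*\top}\theta^*(I+t\theta^{*\dagger}E)$ is symmetric, and it is invertible because $\|\theta^{*\dagger}E\|_\op\le1/4$. It is positive definite at $t=0$, hence at $t=1$. Therefore $U=I$ uniquely maximizes $\mathrm{tr}(\theta^{*\top}\theta U)$ over orthogonal $U$.
\end{proof}

\subsection{A Criterion for Global Optimality}
\label{sec:global}

The Frobenius error $\eta$ may be much larger than $\lambda$, so an error bound alone does not place the minimizer in the chart. Instead, we find a critical point in the chart and show that it is globally optimal. The tool is the following inequality, which is the local concavity bound for rank constraints of \citet{barber2018}.

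\begin{lemma}
\label{lem:certificate}
Let $M\in\cM$ have $\sigma_k(M)\ge\lambda/2$, and let $S\in\V$ be orthogonal to $T_M$. Then $\ip{S}{M'-M}\ge-\lambda^{-1}\|S\|_\op\|M'-M\|^2$ for all $M'\in\cM$.
\end{lemma}

\begin{proof}
By scaling, assume $\|S\|_\op=\lambda/2$. The row and column spaces of $S$ are orthogonal to those of $M$. By the Eckart--Young theorem, $M$ is a best rank-$k$ approximation of $M-S$, so $\|M'-M+S\|^2\ge\|S\|^2$. Expanding the square gives the claim.
\end{proof}

\subsection{Sketch of Proof of Theorem~\ref{thm:expansion}}
\label{sec:sketch}

Let $L(Z)=F(M^*+\Delta(Z))$. We first show that, on a ball around the linear approximation of the estimator, the Hessian of $L$ is close to the population Hessian at zero. To avoid losing powers of $p$ or logarithms, we split each vector $(\ip{X_j}{A})_j$ into a part with small $\ell_2$ norm and a part with bounded empirical eighth moment. We use boundedness of $\ell''$ on the first part and its Lipschitz property on the second. This yields a critical point within $O(r)$ of the linear approximation, and Lemma~\ref{lem:certificate} shows that it is the global minimizer.

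Next, we delete observation $i$, and approximate the effect of restoring it by one Newton step. The Hessian in this step is independent of $X_i$. Consequently, $X_i$ contributes a factor of order one in any fixed direction, although its projection onto $T$ has norm of order $\sqrt p$. This shows that each observation changes $\ip uR$ by $O(\rho/\sqrt n)$. A martingale inequality adds these $n$ contributions in squares.

\subsection{Proof of Theorem~\ref{thm:main}}
\label{sec:mainproof}

Let $\xi_j=-(H^*)^{-1/2}g_j$ and $U=n^{-1/2}\sum_j\xi_j$. By Assumption~\ref{as:bartlett}, $\xi_j$ is centered with identity covariance. For a unit vector $u$, we have $\ip u{\xi_j}=\epsilon_j\ip{X_j}{A}$ for a deterministic $A$ with $\|A\|\lesssim1$; see (\ref{eq:O}) below. Hence $\E\ip u{\xi_j}^4\lesssim1$.

Theorem~1 of \citet{bonis2020} states that, for i.i.d.\ centered $\zeta_j\in\R^l$ with identity covariance and finite fourth moment, the $2$-Wasserstein distance from $n^{-1/2}\sum_j\zeta_j$ to $\cN(0,I_l)$ is at most $14\,l^{1/4}\big\|\E[\zeta_1\zeta_1^\top\|\zeta_1\|^2]\big\|^{1/2}/\sqrt n$. For $\zeta_j=\Pi\xi_j$, Cauchy--Schwarz bounds the operator norm of this matrix by $Cl$, and hence its Frobenius norm by $Cl^{3/2}$. Therefore
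\begin{align}
\label{eq:bonis}
\dbl(\Pi U,\cN(0,I_l))\lesssim l/\sqrt n.
\end{align}
By Theorem~\ref{thm:expansion} with $q=2$, $\E\|\Pi R\|\lesssim\rho\sqrt l$. Since $l/\sqrt n\le\eta\sqrt l$ and $\P[\cE^c]\lesssim n^{-2}$, part (i) follows. Part (iii) follows from (\ref{eq:bonis}) with $l=m$, since $m/\sqrt n\le\sqrt n\,r$ and $\|W-U\|\lesssim\sqrt n\,r$ on $\cE$.

For (ii), write $\mathcal P=\mathcal P_0$, where $\mathcal P_t=\{w:\ip{u_a}{w}\le t_a+t\text{ for all }a\le n\}$ and the $u_a$ are unit vectors. We use two results from \citet{cck2017}. By their Proposition~2.1, a normalized sum of $n$ i.i.d.\ centered vectors in $\R^n$, whose coordinates have unit variance and bounded subexponential norm, is within $C(n^{-1}\log^7n)^{1/6}$ of the Gaussian with the same covariance on all boxes. This applies to $(\ip{u_a}{U})_{a\le n}$, so
\begin{align*}
\sup_t\big|\P[U\in\mathcal P_t]-\P[\cN(0,I_m)\in\mathcal P_t]\big|\lesssim n^{-1/7}.
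\end{align*}
By Nazarov's inequality (their Lemma~A.1), the Gaussian measures of $\mathcal P_t$ and $\mathcal P_0$ differ by at most $C|t|\sqrt{\log n}$. Finally, Theorem~\ref{thm:expansion} with $q=\log n$, Markov's inequality, and a union bound give $\max_a|\ip{u_a}R|\le t:=C\rho\log^{5/2}n$ with probability at least $1-1/n$. On this event and $\cE$, $U\in\mathcal P_{-t}$ implies $W-b\in\mathcal P$, which in turn implies $U\in\mathcal P_t$. This proves (ii). \qed

\begin{proof}[Proof of Corollary~\ref{cor:main}]
Since $\omega/\lambda=\eta/(\lambda\sqrt k)=O(\eta)$, we have $r=O(\eta^2)$ and $\rho=O(\eta+\eta^2/\lambda)$. In case (i), eventually $k^2\le dk\le n$, so $k\log^2n/(n\lambda_0)=O(n^{-1/4}\log^2n)$. Thus $\eta^2/\lambda_0\to0$ and $\rho\to0$. Also, $\|b\|^2/m=O(p^2/(nm))=O((dk+k\log^4n)/n)\to0$. Both claims now follow from Theorem~\ref{thm:main}(i). In case (ii), eventually $k^4\le n$, so $\sqrt n\,r=O(p/\sqrt n)\to0$ and $\rho\to0$, and Theorem~\ref{thm:main}(iii) applies.
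\end{proof}

\section{Discussion}

We have shown that the two parts of the classical normal approximation become valid at different sample sizes. For $\lambda\gtrsim k^{-1/2}$, the Gaussian shape and the Fisher variance are correct once $n\gg dk/\min\{1,\lambda\}$, while the center is correct in all directions once $n\gg(dk)^2$. Theorem~\ref{thm:expansion} does not use the information identity, so it also applies to losses that are not likelihoods. Convexity of $\ell$ is used only in the last step of Lemma~\ref{lem:minimizer}; without it, our results hold for the minimizer over $\{M\in\cM:\|M-M^*\|\le c_1\}$, with $c_1$ as in that proof.

\paragraph{Limitations.}
We bound $b$ but do not estimate it, so between the two thresholds a confidence interval for a worst-case direction needs a bias correction. For $\lambda\ll k^{-1/2}$, Theorem~\ref{thm:main} still applies, but we do not claim that the last term in (\ref{eq:rho}) is optimal. Theorem~\ref{thm:sharp} is a worst-case statement, and particular designs may need fewer samples. Our design assumptions do not hold with dimension-free constants for matrix completion. Finally, we do not address how to compute the minimizer.

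\begin{thebibliography}{99}
\small
\bibitem[Agterberg and Vidal(2025)]{agterberg2025} J.~Agterberg and R.~Vidal. A high-dimensional statistical theory for convex and nonconvex matrix sensing. arXiv preprint, 2025.
\bibitem[Barber and Ha(2018)]{barber2018} R.~F. Barber and W.~Ha. Gradient descent with non-convex constraints: local concavity determines convergence. \emph{Information and Inference}, 7, 2018.
\bibitem[Bastani(2024)]{bastani2024} O.~Bastani. Asymptotic normality of generalized low-rank matrix sensing via Riemannian geometry. arXiv preprint, July 2024.
\bibitem[Bonis(2020)]{bonis2020} T.~Bonis. Stein's method for normal approximation in Wasserstein distances with application to the multivariate central limit theorem. \emph{Probab. Theory Related Fields}, 178, 2020.
\bibitem[Cai et~al.(2016)]{cai2016} T.~T. Cai, T.~Liang, and A.~Rakhlin. Geometric inference for general high-dimensional linear inverse problems. \emph{Ann. Statist.}, 44, 2016.
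\bibitem[Cand\`es and Plan(2011)]{candes2011} E.~J. Cand\`es and Y.~Plan. Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements. \emph{IEEE Trans. Inform. Theory}, 57, 2011.
\bibitem[Chen et~al.(2019)]{chen2019} Y.~Chen, J.~Fan, C.~Ma, and Y.~Yan. Inference and uncertainty quantification for noisy matrix completion. \emph{PNAS}, 116, 2019.
\bibitem[Chernozhukov et~al.(2017)]{cck2017} V.~Chernozhukov, D.~Chetverikov, and K.~Kato. Central limit theorems and bootstrap in high dimensions. \emph{Ann. Probab.}, 45, 2017.
\bibitem[Cui and Xu(2026)]{cui2026} C.~Cui and G.~Xu. Convexity in disguise: a theoretical framework for nonconvex low-rank matrix estimation. arXiv:2605.05446, 2026.
\bibitem[El~Karoui et~al.(2013)]{elkaroui2013} N.~El~Karoui, D.~Bean, P.~J. Bickel, C.~Lim, and B.~Yu. On robust regression with high-dimensional predictors. \emph{PNAS}, 110, 2013.
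\bibitem[Fan et~al.(2019)]{fan2019} J.~Fan, W.~Gong, and Z.~Zhu. Generalized high-dimensional trace regression via nuclear norm regularization. \emph{J. Econometrics}, 212, 2019.
\bibitem[Huber(1973)]{huber1973} P.~J. Huber. Robust regression: asymptotics, conjectures and Monte Carlo. \emph{Ann. Statist.}, 1, 1973.
\bibitem[Lei et~al.(2018)]{lei2018} L.~Lei, P.~J. Bickel, and N.~El~Karoui. Asymptotics for high dimensional regression M-estimates: fixed design results. \emph{Probab. Theory Related Fields}, 172, 2018.
\bibitem[Li et~al.(2026)]{li2026} J.~Li, D.~Simchi-Levi, and W.~W. Sun. LLM evaluation as tensor completion: low-rank structure and semiparametric efficiency. arXiv:2604.05460, 2026.
\bibitem[Lin et~al.(2024)]{lin2024} L.~Lin, F.~Su, W.~Mou, P.~Ding, and M.~Wainwright. When is it worthwhile to jackknife? Breaking the quadratic barrier for Z-estimators. arXiv:2411.02909, 2024.
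\bibitem[Louart(2026)]{louart2026} C.~Louart. A central limit theorem for regularized M-estimators. arXiv:2608.15034, 2026.
\bibitem[Mammen(1989)]{mammen1989} E.~Mammen. Asymptotics with increasing dimension for robust regression with applications to the bootstrap. \emph{Ann. Statist.}, 17, 1989.
\bibitem[Massart and Absil(2020)]{massart2020} E.~Massart and P.-A. Absil. Quotient geometry with simple geodesics for the manifold of fixed-rank positive-semidefinite matrices. \emph{SIAM J. Matrix Anal. Appl.}, 41, 2020.
\bibitem[Mendelson(2016)]{mendelson2016} S.~Mendelson. Upper bounds on product and multiplier empirical processes. \emph{Stochastic Process. Appl.}, 126, 2016.
\bibitem[Nagaev(1979)]{nagaev1979} S.~V. Nagaev. Large deviations of sums of independent random variables. \emph{Ann. Probab.}, 7, 1979.
\bibitem[Portnoy(1985)]{portnoy1985} S.~Portnoy. Asymptotic behavior of M estimators of $p$ regression parameters when $p^2/n$ is large; II. Normal approximation. \emph{Ann. Statist.}, 13, 1985.
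\bibitem[Rio(2009)]{rio2009} E.~Rio. Moment inequalities for sums of dependent random variables under projective conditions. \emph{J. Theoret. Probab.}, 22, 2009.
\bibitem[van~der Vaart and Wellner(1996)]{vdvw1996} A.~W. van~der Vaart and J.~A. Wellner. \emph{Weak Convergence and Empirical Processes}. Springer, 1996.
\bibitem[Xia(2019)]{xia2019} D.~Xia. Confidence region of singular subspaces for low-rank matrix regression. \emph{IEEE Trans. Inform. Theory}, 65, 2019.
\bibitem[Xia and Yuan(2021)]{xia2021} D.~Xia and M.~Yuan. Statistical inferences of linear forms for noisy matrix completion. \emph{J. R. Stat. Soc. B}, 83, 2021.
\bibitem[Zhang et~al.(2019)]{zhang2019} X.~Zhang et~al. Tensor generalized estimating equations for longitudinal imaging analysis. \emph{Statist. Sinica}, 29, 2019. arXiv:1412.6592.
\bibitem[Zhong and Ling(2026)]{zhong2026} Z.~S. Zhong and S.~Ling. High-order perturbation and inference for low-rank models: a unified and deterministic framework. arXiv:2612.36419, 2026.
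\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:expansion}}
\label{app:expansion}

The proof has four steps. We construct a good event (Appendix~\ref{app:event}), locate the minimizer on it (Appendix~\ref{app:minimizer}), bound the effect of one observation (Appendix~\ref{app:loo}), and sum these effects (Appendix~\ref{app:final}).

The constant $c$ in $\rho\le c$ is chosen last. Since $\rho\ge n^{-1/2}$, we may assume that $n$ is large. From the definitions and $k^2\le p\le n$,
\begin{align}
\label{eq:scales}
r\le\rho\eta,\qquad r\le\rho\lambda_0,\qquad\omega\le\rho\lambda,\qquad\eta n^{-1/8}\le\eta k^{-1/4}=\sqrt{\eta\omega}\le\sqrt\rho\,\lambda_0.
\end{align}
Let $\psi_j(t)=\ell'(\ip{X_j}{M^*}+t,y_j)$, so that $\psi_j(0)=\epsilon_j$, $\psi_j'(0)=h_j$, and $|\psi_j'|\le K$. Let $\cI A=\E[h\ip XAX]$, and let $H:T\to T$ be the restriction of $P_T\cI$ to $T$. Then $\|\cI\|_\op\lesssim1$ and $H\succeq\mu\,\Id$.

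The index set $I$ is always $[n]$ or $[n]\setminus\{i\}$. We omit the subscript $I$ in the first case and write $-i$ in the second. Let
\begin{gather*}
F_I(M)=\frac1n\sum_{j\in I}\ell(\ip{X_j}M,y_j),\qquad L_I(Z)=F_I(M^*+\Delta(Z)),\\
\bar X_I=\nabla F_I(M^*)=\frac1n\sum_{j\in I}\epsilon_jX_j,\qquad Z_I^\lin=-H^{-1}P_T\bar X_I.
\end{gather*}

\subsection{Concentration of the Empirical Loss}
\label{app:event}

The device of splitting a sample vector into its largest coordinates and a flat remainder is taken from the study of multiplier processes \citep{mendelson2016}.

\begin{lemma}
\label{lem:split}
Let $(\xi_j)_{j\in I}$ be independent and $1$-subgaussian, and let $x>0$. With probability at least $1-e^{-x}$, we can write $\xi=a+a'$ with $\|a\|_2^2\le2x$ and $\|a'\|_8\lesssim n^{1/8}$.
\end{lemma}

\begin{proof}
For a fixed set of $l$ indices, Markov's inequality shows that the sum of $\xi_j^2$ over the set exceeds $x+3l\log(en/l)$ with probability at most $2^le^{-x}(en/l)^{-3l}$. There are at most $(en/l)^l$ such sets, and $\sum_{l\ge1}(2/e^2)^l<1$. So with probability at least $1-e^{-x}$, no set of any size exceeds its bound.

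Order the coordinates by decreasing magnitude, and let $l$ be the last position with $\xi_{(l)}^2>6\log(en/l)$, or $l=0$ if there is none. Let $a$ consist of the first $l$ coordinates. If $l\ge1$, then $\|a\|_2^2\ge6l\log(en/l)$, so $\|a\|_2^2\le x+\|a\|_2^2/2$. The remaining coordinates satisfy $\|a'\|_8^8\le6^4\sum_{j\le n}\log^4(en/j)\lesssim n$.
\end{proof}

Let $\cS$ be the set of $d_1\times d_2$ matrices, not necessarily symmetric, with unit norm and rank at most $3k$. Let $\cE_I$ be the event that the following hold, for a sufficiently large $C$.
\begin{enumerate}
\item[(E1)] For all $j\in I$, $|\epsilon_j|\le Cn^{3/8}$ and $\|X_j\|_\op\le C\sqrt{\bar d}$.
\item[(E2)] For all $A\in\cS$, $(\ip{X_j}A)_{j\in I}=a+a'$ with $\|a\|_2\le C\sqrt p$ and $\|a'\|_8\le Cn^{1/8}$.
\item[(E3)] For all $A,B\in\cS$, $|n^{-1}\sum_{j\in I}h_j\ip{X_j}A\ip{X_j}B-\ip A{\cI B}|\le C\eta$.
\item[(E4)] $\|\bar X_I\|_\op+\|Z_I^\lin\|_\circ+\|\cI Z_I^\lin\|_\op\le C\omega$.
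\end{enumerate}
This event depends only on the observations in $I$. Since $\|A\|_*\le\sqrt{3k}$ on $\cS$, it implies
\begin{align}
\label{eq:dual}
\max_{j\in I}\sup_{A\in\cS}|\ip{X_j}A|\lesssim\sqrt p,\qquad
\sup_{A\in\cS}|\ip{\bar X_I}A|\lesssim\eta,\qquad
\|Z_I^\lin\|\lesssim\eta.
\end{align}

\begin{lemma}
\label{lem:event}
For every admissible $q$, we have $\P[\cE_I^c]^{1/q}\lesssim1/n$.
\end{lemma}

\begin{proof}
Let $\pi=e^{-\log^2n}$. It suffices to show that $\P[\cE_I^c]\lesssim n^{-2}$ in general, and that $\P[\cE_I^c]\lesssim\pi$ when $\epsilon$ is $K$-subgaussian.

We use two nets. First, the operator norm of a matrix $A$ with at most $d$ rows and columns is at most twice the maximum of $v^\top Av'$ over a fixed set of at most $9^{2d}$ pairs of unit vectors. Second, $\cS$ contains a $1/4$-net of size $e^{Cdk}$ \citep[Lemma~3.1]{candes2011}. A difference of two elements of $\cS$ is a sum of two orthogonal matrices of rank at most $3k$. Hence the supremum of any seminorm over $\cS$ is at most $(1-\sqrt2/4)^{-1}\le2$ times its maximum over this net.

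\emph{The design.} The first net and a union bound give the bound on $\|X_j\|_\op$. For (E2), apply Lemma~\ref{lem:split} with $x=Cp$ at each point of the second net, and use the seminorm
\begin{align*}
A\mapsto\inf\big\{p^{-1/2}\|a\|_2+n^{-1/8}\|a'\|_8:\ a+a'=(\ip{X_j}A)_{j\in I}\big\}.
\end{align*}
For (E3), the summands have bounded subexponential norm and $p\le n$. Apply Bernstein's inequality at each pair of net points, and extend to $\cS$ one argument at a time; a missing index changes the mean by $O(1/n)$. Each of these three statements fails with probability at most $e^{-\bar d}\le\pi$.

\emph{The noise.} Let $\mathcal G$ be the event that $\max_j|\epsilon_j|\le Cn^{3/8}$ and $\sum_j|\epsilon_j|^{8/3}\le Cn$. The Fuk--Nagaev inequality \citep{nagaev1979} states that i.i.d.\ centered $\zeta_j$ satisfy
\begin{align*}
\P\Big[\sum_{j=1}^n\zeta_j\ge t\Big]\le\frac{Cn\E|\zeta_1|^3}{t^3}+\exp\Big(-\frac{ct^2}{n\E\zeta_1^2}\Big).
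\end{align*}
Since $|\epsilon|^{8/3}$ has a bounded third moment, this gives $\P[\mathcal G^c]\lesssim n^{-2}$; note that the bound on the sum implies a bound of the required form on the maximum. In the subgaussian case, Lemma~\ref{lem:split} applied to $(\epsilon_j/K)_j$ with $x=\log^2n$ gives $\P[\mathcal G^c]\le\pi$.

\emph{The gradient.} The three quantities in (E4) are operator norms of images of $\bar X_I$ under deterministic linear maps of bounded norm. By the first net, it suffices to bound $|\ip{\bar X_I}A|$ over a fixed family $\mathcal A$ of at most $3\cdot9^{2d}$ matrices with $\|A\|\lesssim1$. Let $s_j$ be independent random signs. For $t^2\ge8n\max_{\mathcal A}\Var(\epsilon\ip XA)$, symmetrization \citep[Lemma~2.3.7]{vdvw1996} gives
\begin{align*}
\P\Big[\max_{\mathcal A}\Big|\sum_{j\in I}\epsilon_j\ip{X_j}A\Big|>t\Big]\le4\,\P\Big[\max_{\mathcal A}\Big|\sum_{j\in I}s_j\epsilon_j\ip{X_j}A\Big|>t/4\Big].
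\end{align*}
By Lemma~\ref{lem:split}, outside an event of probability $\pi$, each $A\in\mathcal A$ has $(\ip{X_j}A)_j=a+a'$ with $\|a\|_2\lesssim\sqrt{\bar d}$ and $\|a'\|_8\lesssim n^{1/8}$. Condition on data for which this and $\mathcal G$ hold. By H\"older's inequality,
\begin{align*}
\sum_j|\epsilon_ja_j|\le\|\epsilon\|_2\|a\|_2\lesssim\sqrt{n\bar d},\qquad
\sum_j(\epsilon_ja_j')^2\le\|\epsilon\|_{8/3}^2\|a'\|_8^2\lesssim n.
\end{align*}
Hoeffding's inequality for $\sum_js_j\epsilon_ja_j'$ and a union bound now show that, for $t=C\sqrt{n\bar d}=Cn\omega$, the conditional probability on the right is at most $\pi$. Thus (E4) fails with probability at most $8\pi+4\P[\mathcal G^c]$.
\end{proof}

\begin{lemma}
\label{lem:uniform}
On $\cE_I$, for all $A,B\in\cS$ and all $\Gamma\in\V$ of rank at most $3k$,
\begin{gather}
\frac1n\sum_{j\in I}\ip{X_j}A^2\lesssim1,\qquad
\frac1n\sum_{j\in I}\min\{1,|\ip{X_j}\Gamma|\}\ip{X_j}A^2\lesssim\eta^2+\|\Gamma\|,\label{eq:weighted}\\
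|\ip A{(\nabla^2F_I(M^*+\Gamma)-\cI)B}|\lesssim\eta+\|\Gamma\|,\label{eq:hessF}\\
|\ip A{\nabla F_I(M^*+\Gamma)-\bar X_I-\cI\Gamma}|\lesssim(\eta+\|\Gamma\|)\|\Gamma\|.\label{eq:gradF}
\end{gather}
\end{lemma}

\begin{proof}
Use the splitting in (E2), for which $\|a'\|_2\lesssim n^{1/2}$ and $\|a'\|_4\lesssim n^{1/4}$. The first bound is immediate. It shows that the weights $w_j=\min\{1,|\ip{X_j}\Gamma|\}$ satisfy $\|w\|_2\lesssim\sqrt n\|\Gamma\|$, so
\begin{align*}
\sum_jw_j(a_j+a_j')^2\le2\|a\|_2^2+2\|w\|_2\|a'\|_4^2\lesssim p+n\|\Gamma\|.
\end{align*}
Since $|\psi_j'(t)-h_j|\le2K\min\{1,|t|\}$, (\ref{eq:hessF}) follows from (\ref{eq:weighted}), Cauchy--Schwarz, and (E3). Integrating (\ref{eq:hessF}) along the segment from $0$ to $\Gamma$ gives (\ref{eq:gradF}).
\end{proof}

\subsection{Location of the Global Minimizer}
\label{app:minimizer}

Let $\cB_I=\{Z\in T:\|Z-Z_I^\lin\|\le c_0\lambda_0\}$, where $c_0\le1/8$ is a small constant.

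\begin{lemma}
\label{lem:local}
On $\cE_I$, let $Z\in\cB_I$ and $s=\|Z-Z_I^\lin\|$. Then
\begin{gather*}
\|Z\|_\circ\lesssim\omega+s,\qquad\|Q(Z,Z)\|\lesssim r+s,\qquad\|\nabla F_I(M^*+\Delta(Z))\|_\op\lesssim\omega+r+s,\\
\|J_Z-\Id\|_\op+\|\nabla^2L_I(Z)-H\|_\op\lesssim\rho+s/\lambda_0.
\end{gather*}
Moreover, $\|Z\|_\circ\le\lambda/4$ and $\nabla^2L_I(Z)\succeq(\mu/2)\Id$.
\end{lemma}

\begin{proof}
By (E4), $\|Z\|_\circ\le C\omega+s\le\lambda/4$. Expanding $Q$ around $Z_I^\lin$ and using (\ref{eq:Q}) gives $\|Q(Z,Z)\|\lesssim(\omega\eta+\omega s+s^2)/\lambda\lesssim r+s$. Hence $\|\Delta(Z)-Z_I^\lin\|\lesssim r+s$ and $\|\Delta(Z)\|\lesssim\eta+s$. Write $M=M^*+\Delta(Z)$. Applying (\ref{eq:gradF}) to matrices $A$ of rank one,
\begin{align*}
\|\nabla F_I(M)\|_\op\lesssim\|\bar X_I\|_\op+\|\cI Z_I^\lin\|_\op+\|\Delta(Z)-Z_I^\lin\|+(\eta+s)^2\lesssim\omega+r+s.
\end{align*}
Next, $\|J_Z-\Id\|_\op\le2\|Z\|_\circ/\lambda$, and
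\begin{align}
\label{eq:hessL}
\ip{V}{\nabla^2L_I(Z)V'}=\ip{J_ZV}{\nabla^2F_I(M)J_ZV'}+2\ip{\nabla F_I(M)}{Q(V,V')}.
\end{align}
For unit $V,V'\in T$, (\ref{eq:hessF}) shows that the first term is within $C(\eta+s+(\omega+s)/\lambda)$ of $\ip V{HV'}$. By the nuclear norm bound in (\ref{eq:Q}), the second term is at most $C(\omega+r+s)/\lambda$ in absolute value. The constants so far do not depend on $c_0$, so the last claim follows by taking $c_0$ and $c$ small.
\end{proof}

\begin{lemma}
\label{lem:minimizer}
On $\cE_I$, $L_I$ has a unique critical point $\hat Z_I$ in $\cB_I$, and $\|\hat Z_I-Z_I^\lin\|\lesssim r$. The matrix $M^*+\Delta(\hat Z_I)$ is the unique minimizer of $F_I$ on $\cM$, and $\theta^*+\Lambda^{-1}\hat Z_I$ is its aligned factor.
\end{lemma}

\begin{proof}
Let $Z=Z_I^\lin$ and $S=\nabla F_I(M^*+\Delta(Z))$. For unit $V\in T$,
\begin{align*}
\ip{\nabla L_I(Z)}V=\ip SV+2\ip S{Q(Z,V)}.
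\end{align*}
Since $P_T(\bar X_I+\cI Z)=0$, (\ref{eq:gradF}) gives $\ip SV=\ip{\cI Q(Z,Z)}V+O(\eta^2)=O(r)$. By (\ref{eq:dual}) and (\ref{eq:gradF}), $\sup_{A\in\cS}|\ip SA|\lesssim\eta$, so the second term is $O(\eta\omega/\lambda)$. Thus $\|\nabla L_I(Z)\|\lesssim r$. By strong convexity, the minimizer $\hat Z_I$ of $L_I$ on $\cB_I$ is within $Cr\le C\rho\lambda_0$ of $Z$. It is therefore interior, and it is the only critical point in $\cB_I$. The factor $\theta^*+\Lambda^{-1}\hat Z_I$ is aligned because $\|\hat Z_I\|_\circ\le\lambda/4$.

Let $M=M^*+\Delta(\hat Z_I)$. By Lemma~\ref{lem:chart}, $\nabla F_I(M)$ is orthogonal to $T_M$, and by Lemma~\ref{lem:local} its operator norm is at most $C\rho\lambda$. By (\ref{eq:hessF}), there is a constant $c_1>0$ such that
\begin{align}
\label{eq:rsc}
\ip A{\nabla^2F_I(M^*+\Gamma)A}\ge\tfrac\mu2\|A\|^2
\end{align}
whenever $A\in\V$ has rank at most $2k$, $\Gamma\in\V$ has rank at most $3k$, and $\|\Gamma\|\le c_1$. We have $\|M-M^*\|\le C\eta\le c_1$. For $M'\in\cM$ with $\|M'-M^*\|\le c_1$, Taylor's theorem, (\ref{eq:rsc}), and Lemma~\ref{lem:certificate} give
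\begin{align*}
F_I(M')-F_I(M)\ge(\mu/4-C\rho)\|M'-M\|^2.
\end{align*}
So $M$ is the unique minimizer among these $M'$, and in particular $F_I(M)\le F_I(M^*)$.

Finally, if $\Gamma\in\V$ has rank at most $2k$ and $\|\Gamma\|=c_1$, then (\ref{eq:dual}) and (\ref{eq:rsc}) give $F_I(M^*+\Gamma)-F_I(M^*)\ge\mu c_1^2/4-C\eta c_1>0$. By convexity of $F_I$ along rays from $M^*$, every $M'\in\cM$ with $\|M'-M^*\|>c_1$ has $F_I(M')>F_I(M^*)$.
\end{proof}

\subsection{Effect of a Single Observation}
\label{app:loo}

Fix $A\in T$ and $B\in\V$ with $\|A\|,\|B\|\le1$, and let $f(Z)=\ip AZ+\ip B{Q(Z,Z)}$. Fix $i\in[n]$. On $\cE_{-i}$, define
\begin{align*}
Y=\hat Z_{-i},\qquad G=\nabla^2L_{-i}(Y),\qquad V_i=J_YG^{-1}\nabla f(Y).
\end{align*}
None of these depends on observation $i$. By Lemmas~\ref{lem:local} and~\ref{lem:minimizer}, and since $\|\nabla f(Y)-A\|\le2\|Y\|_\circ/\lambda$,
\begin{align}
\label{eq:Vi}
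\|J_Y-\Id\|_\op+\|G-H\|_\op+\|V_i-H^{-1}A\|\lesssim\rho.
\end{align}

\begin{lemma}
\label{lem:loo}
For every admissible $q$,
\begin{align*}
\Big\|\Big(f(\hat Z)-f(Y)+\frac{\epsilon_i}n\ip{X_i}{V_i}\Big)\mathbf 1_{\cE\cap\cE_{-i}}\Big\|_{L^q}\lesssim\frac{q^2\eta}n.
\end{align*}
\end{lemma}

\begin{proof}
We work on $\cE\cap\cE_{-i}$. Let $\delta=\hat Z-Y$, $\hat\epsilon=\psi_i(\ip{X_i}{\Delta(\hat Z)})$, and $z_j=\ip{X_j}{\Delta(Y)}$. We write $J_Z^*:\V\to T$ for the adjoint of $J_Z$.

\emph{Step 1: the size of $\delta$.} By (E1), (\ref{eq:dual}), and (\ref{eq:scales}),
\begin{align*}
\|Z^\lin-Z_{-i}^\lin\|\lesssim|\epsilon_i|\sqrt p/n\lesssim\eta n^{-1/8}\le\sqrt\rho\,\lambda_0,
\end{align*}
so $\hat Z\in\cB_{-i}$. The first-order conditions are
\begin{align}
\label{eq:foc}
\nabla L_{-i}(Y)=0,\qquad\nabla L_{-i}(\hat Z)=-\frac{\hat\epsilon}nJ_{\hat Z}^*X_i.
\end{align}
Strong convexity and (\ref{eq:dual}) give $\|\delta\|\lesssim|\hat\epsilon|\sqrt p/n$. By (\ref{eq:midpoint}) and the Lipschitz property of $\psi_i$,
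\begin{align}
\label{eq:epshat}
|\hat\epsilon-\epsilon_i|\lesssim|z_i|+\sqrt p\,\|\delta\|\lesssim|z_i|+\eta^2|\hat\epsilon|,
\qquad\text{and hence}\qquad|\hat\epsilon|\lesssim|\epsilon_i|+|z_i|.
\end{align}
Since $|z_i|\lesssim\sqrt p\,\eta$, we also get $|\hat\epsilon|\sqrt p/n\lesssim\eta n^{-1/8}+\eta^3\lesssim\sqrt\rho\,\lambda_0$.

\emph{Step 2: one Newton step.} Let $x=G^{-1}J_Y^*X_i$ and $\tilde\delta=-\hat\epsilon x/n$. Then $\|\tilde\delta\|\lesssim|\hat\epsilon|\sqrt p/n$. By Step 1, $Y+\tilde\delta\in\cB_{-i}$ and $\|\delta\|,\|\tilde\delta\|\le\lambda$. Let $e=\nabla L_{-i}(Y+\tilde\delta)-\nabla L_{-i}(Y)-G\tilde\delta$. For a unit $V\in T$, put
\begin{align*}
\alpha_j=\ip{X_j}{J_Y\tilde\delta},\quad\beta_j=\ip{X_j}{Q(\tilde\delta,\tilde\delta)},\quad v_j=\ip{X_j}{J_YV},\quad w_j=2\ip{X_j}{Q(\tilde\delta,V)},
\end{align*}
and $D_j=\psi_j(z_j+\alpha_j+\beta_j)-\psi_j(z_j)$. Using (\ref{eq:hessL}),
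\begin{align*}
\ip eV=\frac1n\sum_{j\ne i}\big(D_j-\psi_j'(z_j)\alpha_j\big)v_j+\frac1n\sum_{j\ne i}D_jw_j.
\end{align*}
We have $|D_j-\psi_j'(z_j)\alpha_j|\lesssim\alpha_j^2+|\beta_j|$ and $|D_j|\lesssim|\alpha_j|+|\beta_j|$. Cauchy--Schwarz, (\ref{eq:weighted}), and (\ref{eq:Q}) give
\begin{align*}
\|e\|\lesssim\Big(\frac1n\sum_{j\ne i}\alpha_j^4\Big)^{1/2}+\frac{\|\tilde\delta\|_\circ\|\tilde\delta\|}\lambda.
\end{align*}
By (\ref{eq:foc}),
\begin{align*}
\nabla L_{-i}(\hat Z)-\nabla L_{-i}(Y+\tilde\delta)=\frac{\hat\epsilon}n(J_Y-J_{\hat Z})^*X_i-e,
\end{align*}
and by (\ref{eq:Q}), $\|(J_Y-J_{\hat Z})^*X_i\|\le2\|X_i\|_\op\|\delta\|/\lambda$. Also, $\|Q(\delta,\delta)\|\le\|\tilde\delta\|_\circ\|\delta\|/\lambda+\|\delta-\tilde\delta\|$. Strong convexity on $\cB_{-i}$ now yields
\begin{align}
\label{eq:newton}
\|\delta-\tilde\delta\|+\|Q(\delta,\delta)\|\lesssim\frac{\hat\epsilon^2\,\Upsilon}{n^2},\qquad
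\Upsilon=\Big(\frac1n\sum_{j\ne i}\ip{X_j}{J_Yx}^4\Big)^{1/2}+\frac{\sqrt p\,(\|x\|_\circ+\sqrt{\bar d})}\lambda.
\end{align}

\emph{Step 3: moments.} The variables $z_i$, $x$, $\Upsilon$, and $V_i$ are defined on all of $\cE_{-i}$. Condition on observations $j\ne i$ for which $\cE_{-i}$ holds; then $X_i$ still has its original law. By Assumption~\ref{as:upper}:
\begin{itemize}
\item $z_i$ is $C\eta$-subgaussian and $\ip{X_i}{V_i}$ is $C$-subgaussian;
\item $\ip{X_j}{J_Yx}=\ip{X_i}{J_YG^{-1}J_Y^*X_j}$ is $C\sqrt p$-subgaussian for each $j\ne i$, by (\ref{eq:dual});
\item $\|x\|_\circ$ is at most twice a maximum of $9^{2d}$ variables that are $C$-subgaussian, so its $L^{2q}$ norm is at most $C\sqrt{d+q}$.
\end{itemize}
Minkowski's inequality gives $\|\Upsilon\mathbf 1_{\cE_{-i}}\|_{L^{2q}}\lesssim q(p+\sqrt{p\bar d}/\lambda)=qnr$. By (\ref{eq:epshat}), the restrictions of $\hat\epsilon$ and $\hat\epsilon-\epsilon_i$ to $\cE\cap\cE_{-i}$ have $L^{4q}$ norms at most $C\sqrt q$ and $C\sqrt q\,\eta$, respectively. Since $\ip{\nabla f(Y)}{\tilde\delta}=-\hat\epsilon\ip{X_i}{V_i}/n$,
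\begin{align*}
f(\hat Z)-f(Y)+\frac{\epsilon_i}n\ip{X_i}{V_i}
=\ip{\nabla f(Y)}{\delta-\tilde\delta}+\ip B{Q(\delta,\delta)}-\frac{\hat\epsilon-\epsilon_i}n\ip{X_i}{V_i}.
\end{align*}
By (\ref{eq:newton}) and H\"older's inequality, the right side has $L^q$ norm at most $C(q^2r+q\eta)/n$ on $\cE\cap\cE_{-i}$. Since $r\le\eta$, the lemma follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:expansion}}
\label{app:final}

Lemmas~\ref{lem:event} and~\ref{lem:minimizer} give the claims about $\cE$ and the minimizer. For $f$ as above, let $t_I=f(\hat Z_I)-\ip A{Z_I^\lin}$ on $\cE_I$, and $t_I=0$ otherwise. By Lemmas~\ref{lem:local} and~\ref{lem:minimizer}, $|t_I|\lesssim r\le\rho$. On $\cE\cap\cE_{-i}$,
\begin{align*}
t-t_{-i}=\Big(f(\hat Z)-f(Y)+\frac{\epsilon_i}n\ip{X_i}{V_i}\Big)-\frac{\epsilon_i}n\ip{X_i}{V_i-H^{-1}A}.
\end{align*}
Lemma~\ref{lem:loo} bounds the first term. By (\ref{eq:Vi}), the independence of $V_i$ from observation $i$, and H\"older's inequality, the second term has $L^q$ norm at most $Cq\rho/n$. By Lemma~\ref{lem:event}, the complement of $\cE\cap\cE_{-i}$ contributes at most $C\rho/n$. Hence $\|t-t_{-i}\|_{L^q}\lesssim q^2\rho/n$.

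Let $\E_i$ denote expectation given the first $i$ observations. Since $t_{-i}$ does not depend on observation $i$, the martingale differences satisfy $(\E_i-\E_{i-1})t=(\E_i-\E_{i-1})(t-t_{-i})$. For $q\ge2$, any martingale differences $\zeta_i$ satisfy $\|\sum_i\zeta_i\|_{L^q}^2\le(q-1)\sum_i\|\zeta_i\|_{L^q}^2$ \citep[Theorem~2.1]{rio2009}. Therefore
\begin{align}
\label{eq:fluct}
\sqrt n\,\|t-\E t\|_{L^q}\lesssim q^{5/2}\rho.
\end{align}

It remains to change coordinates. By the chain rule and $\E[\epsilon X]=0$, we have $g_j=\epsilon_j\Lambda^*P_TX_j$ and $H^*=\Lambda^*H\Lambda$. The map $\Phi=(H^*)^{1/2}\Lambda^{-1}:T\to\R^m$ satisfies $\Phi^*\Phi=H$. Hence $\|\Phi\|_\op\lesssim1$, and
\begin{align}
\label{eq:O}
(H^*)^{-1/2}g_j=\epsilon_j\Phi H^{-1}P_TX_j,\qquad W=\sqrt n\,\Phi\hat Z\quad\text{on }\cE.
\end{align}
Let $R'=\sqrt n\,\Phi(\hat Z-Z^\lin)\mathbf 1_{\cE}$, $b=\E R'$, and $R=R'-b$. The expansion holds on $\cE$ by (\ref{eq:O}), and $\|R'\|\lesssim\sqrt n\,r$. The bound on $\ip uR$ is (\ref{eq:fluct}) with $B=0$ and $A$ proportional to $\Phi^*u$. For $\sqrt n(M^0-M^*)$, use $R'=\sqrt n(\Delta(\hat Z)-Z^\lin)\mathbf 1_\cE$ instead, and for a unit direction $B\in\V$ take $A=P_TB$. \qed

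\section{Proof of Theorem~\ref{thm:sharp}}
\label{app:sharp}

We take $\theta^*=\sqrt\lambda\,[I_k\ 0]^\top$ and write $\Xi=e_1e_1^\top\in T$. In all three cases $\log n=O(\log d)$, so eventually $p\lesssim m$. Since $\lambda\ge k^{-1/2}$,
\begin{align}
\label{eq:strong}
\omega/\lambda\le\eta,\qquad r\le2\eta^2,\qquad\rho\le2\eta+2\eta^2/\lambda.
\end{align}
All our models have $\cI=\bar h\,\Id$ on $\V$, where $\bar h=\E h$. We use the unit vector $u=\Phi\Xi/\sqrt{\bar h}$, for which $\ip uW=\sqrt{n\bar h}\,\hat Z_{11}$ on $\cE$.

\subsection{Bias in a Model with an Intercept}

The example for (i) and (ii) adapts the observation of \citet{huber1973} that asymmetry can bias the intercept in regression with many covariates. In the orthonormal basis of $\V$ consisting of the matrices $e_ae_a^\top$ and $(e_ae_{a'}^\top+e_{a'}e_a^\top)/\sqrt2$ for $a<a'$, let the coefficient of $\Xi$ in $X$ be $1$, and let the other coefficients be independent random signs. Then $X$ satisfies Assumption~\ref{as:upper}(1), and
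\begin{align*}
\E X=\Xi,\qquad\E\ip XA^2=\|A\|^2\quad(A\in\V),\qquad\|P_TX\|^2=m.
\end{align*}
Let $\sigma$ be the sigmoid function. We consider two losses, and write $\kappa=\E\psi_j''(0)$.
\begin{itemize}
\item \emph{Location model.} Let $\chi''=1+\sigma$, with $\chi$ normalized so that $e^{-\chi}$ is a density. Let $\zeta$ have this density and be independent of $X$. Set $y=\ip X{M^*}-\zeta$ and $\ell(z,y)=\chi(z-y)$. Integration by parts gives $\E\epsilon=0$, $\E\epsilon^2=\bar h$, and $\E[h\epsilon]=\kappa=\E\sigma'(\zeta)>0$.
\item \emph{Logistic model, for $k=\lambda=1$.} Here $\ip X{M^*}=1$, $y$ is Bernoulli with mean $\sigma(1)$, and $\psi_j(t)=\sigma(1+t)-y_j$. Thus $\E\epsilon=0$, $\E\epsilon^2=\bar h$, $\E[h\epsilon]=0$, and $\kappa=\sigma''(1)<0$.
\end{itemize}
In both models, $\psi_j$ is independent of $X_j$, $\psi_j''$ is bounded and Lipschitz, Assumptions~\ref{as:upper}--\ref{as:bartlett} hold with absolute constants, and
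\begin{align*}
\gamma=(\E[h\epsilon]-\kappa/2)/\bar h^2>0.
\end{align*}

\begin{lemma}
\label{lem:bias}
In these models, under the conditions of Theorem~\ref{thm:sharp}(i) or (ii),
\begin{align*}
\hat Z_{11}=Z^\lin_{11}+\big(\gamma+O(\rho)+o_P(1)\big)\frac mn.
\end{align*}
Moreover, on $\cE_I$, the matrix $S=\nabla F_I(M^*+\Delta(\hat Z_I))$ satisfies $|S_{11}|\lesssim(\omega+r)^3/\lambda^2$.
\end{lemma}

\begin{proof}
By (\ref{eq:strong}), $\rho\to0$ in case (i) and $\rho\lesssim\alpha+o(1)$ in case (ii), so Appendix~\ref{app:expansion} applies. Let $E=\Lambda^{-1}\hat Z_I$. Since $S$ is orthogonal to the tangent space at the minimizer, $S(\theta^*+E)=0$. As $\theta^*e_1=\sqrt\lambda\,e_1$, this gives $\lambda S_{11}=(Ee_1)^\top S(Ee_1)$. The bound on $S_{11}$ follows from Lemma~\ref{lem:local}.

Now take $I=[n]$ and $\hat\Delta=\Delta(\hat Z)$. By (\ref{eq:strong}), $|S_{11}|\lesssim\rho\eta^2$. On the other hand, $S_{11}=n^{-1}\sum_j\psi_j(\ip{X_j}{\hat\Delta})$. Expand $\psi_j(t)$ to second order at zero, with error at most $Ct^2\min\{1,|t|\}$. By (\ref{eq:weighted}), the average error is $O(\eta^3)$. The proof of (E3) also applies with the weights $\psi_j''(0)$ in place of $h_j$. Writing $\Omega=n^{-1}\sum_jh_jX_j-\bar h\Xi$, and noting that $n^{-1}\sum_j\epsilon_j=-\bar hZ_{11}^\lin$, we obtain
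\begin{align}
\label{eq:intercept}
\bar h(\hat\Delta_{11}-Z^\lin_{11})=-\ip\Omega{\hat\Delta}-\frac\kappa2\|\hat\Delta\|^2+O(\rho\eta^2)
\end{align}
with probability tending to one. Taking $B=\Xi$ in (E3) shows that $|\ip\Omega A|\lesssim\eta$ on $\cS$. The difference $\hat\Delta-Z^\lin$ is a sum of two matrices of rank at most $2k$ and norm $O(\eta^2)$. So we may replace $\hat\Delta$ by $Z^\lin$ on the right of (\ref{eq:intercept}), at a cost of $O(\eta^3)$.

Both $P_T\Omega$ and $Z^\lin$ are averages of i.i.d.\ centered vectors in $T$ whose covariance is at most $C\,\Id$. In the double sums defining $\ip\Omega{Z^\lin}$ and $\|Z^\lin\|^2$, the off-diagonal part has mean zero and variance $O(m/n^2)$, and the diagonal part has variance $O(m^2/n^3)$. Computing the means of the diagonal parts gives
\begin{align*}
\ip\Omega{Z^\lin}=\Big(-\frac{\E[h\epsilon]}{\bar h}+o_P(1)\Big)\frac mn,\qquad
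\|Z^\lin\|^2=\Big(\frac1{\bar h}+o_P(1)\Big)\frac mn.
\end{align*}
This proves the expansion with $\hat\Delta_{11}$ in place of $\hat Z_{11}$. Finally, the top $k\times k$ block of $E$ is symmetric, so it equals that of $\hat Z/(2\sqrt\lambda)$. Hence
\begin{align*}
\hat\Delta_{11}-\hat Z_{11}=\frac1{4\lambda}\sum_{a\le k}\hat Z_{1a}^2\lesssim\frac1\lambda\sum_{a\le k}(Z^\lin_{1a})^2+\frac{r^2}\lambda=O_P\Big(\frac k{n\lambda}\Big)+O(\rho\eta^2),
\end{align*}
and $k/\lambda\le k^{3/2}\le2m/\sqrt d=o(m)$.
\end{proof}

\subsection{Proof of Part (i)}

By the central limit theorem, $\sqrt{n\bar h}\,Z_{11}^\lin=-(n\bar h)^{-1/2}\sum_j\epsilon_j$ converges to $\cN(0,1)$. Since $\rho\to0$, Lemma~\ref{lem:bias} shows that $\ip uW$ exceeds this variable by $\sqrt{\bar h}(\gamma+o_P(1))m/\sqrt n$. As $m/\sqrt n$ is bounded away from zero, $\limsup\P[\ip uW\le0]<1/2$. \qed

\subsection{Proof of Part (ii)}

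We use the location model and show that the variance stays below one. Here $\eta\to0$, $m/(n\lambda)\to\alpha$, and $\rho\lesssim\alpha+o(1)$. Let $\tau_I=(\hat Z_I)_{11}$ on $\cE_I$ and $\tau_I=0$ otherwise, so that $|\tau_I|\lesssim\eta$. The Efron--Stein inequality gives $\Var(\tau)\le\sum_i\E(\tau-\tau_{-i})^2$. Apply Lemma~\ref{lem:loo} with $A=\Xi$, $B=0$, and $q=2$, and use Lemma~\ref{lem:event} outside $\cE\cap\cE_{-i}$. Since $\E[\epsilon^2\ip XV^2]=\bar h\|V\|^2$ for fixed $V\in\V$, and the observations are exchangeable, we get, for any $i$,
\begin{align}
\label{eq:es}
n\bar h\,\Var(\tau)\le\E\big[\|\bar hV_i\|^2\mathbf 1_{\cE_{-i}}\big]+O(\eta).
\end{align}
On $\cE_{-i}$, write $J_Y=\Id+N$ and $G=\bar h(\Id+D)$. By (\ref{eq:Vi}), $N$ and $D$ have norm $O(\rho)$, so
\begin{align*}
\|\bar hV_i\|^2=\|(\Id+N)(\Id+D)^{-1}\Xi\|^2=1+2\ip\Xi{N\Xi}-2\ip\Xi{D\Xi}+O(\rho^2).
\end{align*}
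The only nonzero entry of $\Lambda^{-1}\Xi$ is $1/(2\sqrt\lambda)$, in position $(1,1)$. Hence $Q(\Xi,\Xi)=\Xi/(4\lambda)$ and $\ip\Xi{N\Xi}=Y_{11}/(2\lambda)$. By (\ref{eq:hessL}) and (\ref{eq:hessF}),
\begin{align*}
\ip\Xi{G\Xi}=\bar h\|J_Y\Xi\|^2+O(\eta)+\frac{S_{11}}{2\lambda},
\end{align*}
where $S=\nabla F_{-i}(M^*+\Delta(Y))$ satisfies $|S_{11}|/\lambda\lesssim\rho^3$ by Lemma~\ref{lem:bias}. Thus $\ip\Xi{D\Xi}=2\ip\Xi{N\Xi}+O(\eta+\rho^2)$, and
\begin{align}
\label{eq:varV}
\|\bar hV_i\|^2=1-\frac{Y_{11}}\lambda+O(\eta+\rho^2).
\end{align}
Lemma~\ref{lem:loo} gives $Y_{11}=\hat Z_{11}+O_P(1/n)$. Also, $Z_{11}^\lin=O_P(n^{-1/2})=o_P(\lambda)$, because $n^{-1/2}\le\omega\le\eta\lambda$. By Lemma~\ref{lem:bias}, $Y_{11}/\lambda=\gamma\alpha+O(\alpha^2)+o_P(1)$. This ratio is bounded on $\cE_{-i}$, so (\ref{eq:es}) and (\ref{eq:varV}) give
\begin{align*}
\limsup\,n\bar h\,\Var(\tau)\le1-\gamma\alpha+C\alpha^2<1
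\end{align*}
for small $\alpha$. If some shift of $\ip uW$ converged to $\cN(0,1)$, then the difference of two independent copies of $\sqrt{n\bar h}\,\tau$ would converge to $\cN(0,2)$. Fatou's lemma would then give $\liminf n\bar h\Var(\tau)\ge1$, a contradiction. \qed

\subsection{Proof of Part (iii)}

Let $X$ be standard Gaussian on $\V$, let $y-\ip X{M^*}$ be an independent standard normal variable, and let $\ell(z,y)=(z-y)^2/2$. Then $\bar h=1$ and $\rho\lesssim\sqrt\alpha$. Let $\tilde Z$ minimize $F(M^*+Z)$ over $Z\in T$; this is ordinary least squares with $m$ Gaussian covariates. On $\cE$, (E3) and (\ref{eq:dual}) give $\|\tilde Z\|\lesssim\eta$, so $\tilde Z\in\cB$ for small $\alpha$. For unit $V\in T$, the normal equations give
\begin{align*}
\ip{\nabla L(\tilde Z)}V=\frac1n\sum_j\ip{X_j}{Q(\tilde Z,\tilde Z)}\ip{X_j}V+2\ip{\nabla F(M^*+\Delta(\tilde Z))}{Q(\tilde Z,V)}.
\end{align*}
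Both terms are $O(1/\lambda)=O(1/n)$, by (\ref{eq:Q}), (\ref{eq:weighted}), and Lemma~\ref{lem:local}. By strong convexity, $\|\hat Z-\tilde Z\|\lesssim1/n$. Given the design, $\tilde Z_{11}$ is centered normal, and the reciprocal of its variance is a chi-square variable with $n-m+1$ degrees of freedom. Therefore $\ip uW\xrightarrow{D}\cN(0,1/(1-\alpha))$, and no shift changes this variance. \qed

\end{document}
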